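# Minimax-regret policies with expert guidance: the approximation threshold is √k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demonstrations determine a reward function only up to a polytope of consistent weight vectors. We study how to find a policy, possibly in a new environment, with the smallest worst-case regret over this polytope. The problem is NP-hard, and planning for a central reward can lose a factor linear in the number $k$ of features. We give a deterministic polynomial-time $O(\sqrt k)$-approximation. It computes a short list of test rewards from the experts' environments alone, and the same list works in every deployment environment. The exponent is optimal: under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves $k^{1/2-\delta}$. We also show that polynomially many calls to a separation oracle and an MDP solver cannot achieve a ratio of $o(k/\log k)$.

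## 1 Introduction

Huang, Wu, Precup and Cai [1] proposed a framework for acting safely when the reward is hard to specify. Rewards are linear in $k$ features. Experts act nearly optimally in training environments, which confines the reward weights to a polytope $P_R$. The agent is then deployed in another environment and must do well under every reward in $P_R$. They proved that the policy with the best worst-case *value* can be computed in polynomial time.

Worst-case value can be a poor measure of doing well. Suppose the agent may collect an item or stay still, and an expert who is within $0.01$ of optimal collects it. The item's consistent weights form the interval $[-0.01,1]$. The maxmin agent stays still, giving up as much as $1$ to avoid a loss of $0.01$. The classical remedy is to minimize worst-case *regret*, the shortfall from the best policy for the true reward [2]. This is a standard criterion for MDPs with uncertain rewards [3, 4], but it is NP-hard to optimize [4]. We determine how well it can be approximated.

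Our first result (Theorem 1) is a deterministic polynomial-time algorithm whose worst-case regret is at most $2\sqrt{2k+2}$ times the optimum. It replaces $P_R$, which may have exponentially many vertices, by polynomially many *test rewards*, chosen before the deployment environment is known. In every environment, every policy whose regret on the tests is comparable to the minimax regret is an $O(\sqrt k)$-approximation. The algorithm needs models of the experts' environments, but only a solver for the deployment environment.

Our second result (Theorem 2) shows that the exponent $1/2$ cannot be improved under the randomized Exponential Time Hypothesis. This holds with a single expert and with both MDPs given in full. Our third result (Theorem 3) explains why the algorithm uses the experts' models. With only the two oracles that suffice for maxmin learning, a polynomial number of queries forces a ratio of $\Omega(k/\log k)$.

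### 1.1 Related Work

Exact methods for minimax regret in MDPs use constraint generation with integer programs [3] or enumerate nondominated policies [4, 5]. They can take exponential time. NP-hardness is also known for minimax-regret linear programming [6], and for randomized combinatorial problems with convex uncertainty sets [7].

The known approximations plan for a central reward. The ratio is $2$ for a box [8]. For a finite list of scenarios it is the length of the list [9], which can be reduced by any constant factor for several problems [10]. For a general polytope, the same argument at the centroid gives $k+1$, because a nonnegative affine function on a $k$-dimensional convex body is at most $k+1$ times its value there. We know of no earlier polynomial-time ratio $k^{1-\Omega(1)}$ for general polytopes, and of no earlier hardness factor polynomial in $k$. Affine decision rules give tractable conservative approximations of regret [11]. They have a square-root guarantee for a different problem, two-stage robust covering [12].

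Sets of consistent rewards are also studied in inverse reinforcement learning [13–15]. That work concerns estimating the set or selecting a representative. The linear description in Section 3 is standard; see, for example, [14].

Our algorithm combines two existing tools. One is D-optimal design [16], computed by an iteration of the kind analyzed by Khachiyan [17]. The other is the relaxation obtained by multiplying pairs of constraints [18, 19], which Mittal and Hanasusanto [20] used to compute enclosing ellipsoids. The new step is to extract from the relaxed design actual rewards that control regret with no further loss. Our reduction uses information dispersal [21], polynomial fingerprints, and the random merging of claims familiar from interactive proofs [22]. The oracle lower bound adapts the hidden-point technique used for radii of convex bodies [23].

**Paper Organization:** Section 2 defines the problem, and Section 3 describes the reward polytope. Section 4 presents the algorithm, and Section 5 the lower bounds. The supplementary material proves Theorem 3 and treats approximate MDP solvers.

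## 2 Preliminary

We use the notation of [1]. An MDP without rewards has finite state and action sets, transition probabilities $P_{sa}$, a discount factor $\gamma<1$, an initial distribution $D$, and features $\phi:\mathcal S\to[0,1]^k$. All data are rational. Weights $w\in[-1,1]^k$ define the reward $w\cdot\phi(s)$. Policies may be randomized and history-dependent. A policy $\pi$ has value $w\cdot\Psi(\pi)$, where
$$\Psi(\pi)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\phi(s_t)\ \Big|\ \pi\Big].$$
The vectors $\Psi(\pi)$ of the deployment MDP form a polytope $P_F$.

**MDP solver.** Given $w$, the solver $\mathrm{ALG}$ returns an optimal policy and its feature vector in polynomial time. In particular, it computes $h(w)=\max_{\mu\in P_F}w\cdot\mu$. We use the following consequence of the equivalence of separation and optimization [1, Lemmas 2 and 3]. Given $\mathrm{ALG}$ and a bound on the bit complexity of the MDP, one can in polynomial time separate over $P_F$, and convert any rational point of $P_F$ into a policy with that feature vector.

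**Minimax Regret.** For a set $W$ of weights, let
$$\mathrm{Reg}_W(\pi)=\max_{w\in W}\big[h(w)-w\cdot\Psi(\pi)\big].$$
We write $\mathrm{Reg}=\mathrm{Reg}_{P_R}$ and $\mathrm{OPT}=\min_\pi\mathrm{Reg}(\pi)$. An algorithm has ratio $\alpha$ if it outputs a policy, executable in polynomial time per step, with $\mathrm{Reg}(\pi)\le\alpha\cdot\mathrm{OPT}$. A randomized algorithm must succeed with probability $2/3$.

**Episodic MDPs.** In the lower bounds we describe MDPs that end within $H\ge2$ steps and collect arbitrary rational vectors $f(s)$ without discounting. These fit the model above as follows. Store the time $t$ in the state, end in an absorbing state with $f=0$, and treat unavailable actions as copies of available ones. Set $\gamma=1-1/H$ and $\phi(s)=\frac12\mathbf 1+c\gamma^{-t}f(s)$, with $c>0$ small enough that $\phi(s)\in[0,1]^k$. Then $\Psi(\pi)$ is a fixed vector plus $c$ times the expected collected vector. All regrets are multiplied by $c$, and we scale an expert's tolerance accordingly.

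## 3 Consistent Reward Polytope

In [1], $P_R$ is the subset of $[-1,1]^k$ cut out by explicit inequalities and by any number of experts. Each expert has a training MDP, a feature vector $\mu_E$ and a tolerance $\epsilon\ge0$. The expert imposes
$$w\cdot\Psi(\pi)\le w\cdot\mu_E+\epsilon\quad\text{for every policy $\pi$ of its training MDP.}$$
We assume that $P_R$ is nonempty. It may have exponentially many facets, but it is the projection of a polytope with few.

**Definition 1 (Lifted Description).** A lifted description of $P_R$ consists of rational vectors $a_1,\dots,a_m\in\mathbb R^{d+1}$ such that
$$U=\{u\in\mathbb R^d:\ a_i\cdot(1,u)\ge0\text{ for all }i\}$$
is bounded and its projection to the first $k$ coordinates is $P_R$.

**Lemma 1.** *Given the explicit inequalities and the experts' MDPs, feature vectors and tolerances, one can write a lifted description of $P_R$ in polynomial time.*

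*Proof.* For each expert, introduce variables $V(s)$ with the constraints
$$V(s)\ge w\cdot\phi(s)+\gamma\sum_{s'}P_{sa}(s')V(s')\quad\forall s,a,$$
$$D\cdot V\le w\cdot\mu_E+\epsilon,\qquad |V(s)|\le\frac{k}{1-\gamma}.$$
The least solution of the first family is the optimal value function, and it satisfies the last bound. So the system is feasible exactly when $w$ is consistent with the expert. ∎

## 4 Minimax-Regret Learning using Test Rewards

**Theorem 1.** *Given a lifted description of $P_R$ with $m$ inequalities, Algorithm 1 computes in deterministic polynomial time a set $\mathcal T\subseteq P_R$ of at most $m+1$ rewards with the following properties.*

1. *In every deployment MDP, every policy $\pi$ satisfies*
$$\mathrm{Reg}(\pi)\le\sqrt{2k+2}\,\big(\mathrm{OPT}+\mathrm{Reg}_{\mathcal T}(\pi)\big).$$
2. *Given $\mathrm{ALG}$ for the deployment MDP, one can compute in polynomial time a policy with* $\mathrm{Reg}(\pi)\le2\sqrt{2k+2}\cdot\mathrm{OPT}$.

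The regret of a policy lies within $\mathrm{OPT}$ of a nonnegative affine function of $w$. We do not know this function, so the plan is to find a set $\mathcal T$ on which *every* nonnegative affine function attains a $1/\sqrt{2k+2}$ fraction of its maximum over $P_R$. The support of a D-optimal design would do. However, the usual design algorithm repeatedly maximizes a convex quadratic over $P_R$, which is NP-hard. We therefore compute the design over a linear relaxation and recover actual rewards afterwards.

We may assume that $P_R$ is full-dimensional. Otherwise, use linear programming to find reward coordinates that parametrize its affine hull, and treat the remaining coordinates as auxiliary. This lowers $k$ and does not change the affine functions on $P_R$.

### 4.1 Recovering Rewards from Relaxed Moments

Identify an affine function $g$ on $\mathbb R^d$ with its coefficient vector, so that $g(u)=g\cdot(1,u)$. Let $a_0=(1,0,\dots,0)$ be the constant function $1$. Define
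$$\mathcal X=\{X=X^\top\in\mathbb R^{(d+1)\times(d+1)}:\ X_{00}=1,\ \ a_i^\top Xa_j\ge0\text{ for all }0\le i,j\le m\}.$$
This set contains $(1,u)(1,u)^\top$ for every $u\in U$. Its members need not be positive semidefinite.

By Farkas' lemma, an affine function that is nonnegative on $U$ is a nonnegative combination of $a_0,\dots,a_m$. Hence
$$f^\top Xg\ge0\quad\text{for all $X\in\mathcal X$ and all affine $f,g$ that are nonnegative on $U$.}\tag{1}$$

**Lemma 2.** *For every $X\in\mathcal X$ and every affine $g$, we have $|g^\top Xg|\le\max_{u\in U}g(u)^2$. In particular, $\mathcal X$ is a polytope.*

*Proof.* Let $B=\max_U|g|$. Applying (1) to the pair $(B+g,B-g)$ gives $g^\top Xg\le B^2$. Adding (1) for the pairs $(B+g,B+g)$ and $(B-g,B-g)$ gives $g^\top Xg\ge-B^2$. The entries of $X$ are then bounded by polarization. ∎

Fix $X\in\mathcal X$. The vector $Xa_i$ has nonnegative inner product with every $a_j$. Let $p_i=a_0^\top Xa_i\ge0$ be its leading coordinate. If $p_i>0$, then $Xa_i=p_i(1,u_i)$ for some $u_i\in U$. If $p_i=0$, its remaining coordinates form a recession direction of the bounded set $U$, so $Xa_i=0$. Let $w_i\in P_R$ be the reward part of $u_i$, and set
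$$\mathcal T(X)=\{w_i:\ 0\le i\le m,\ p_i>0\}.$$
Note that $p_0=1$.

**Lemma 3.** *If $g$ is an affine function of $w$ that is nonnegative on $P_R$, then*
$$g^\top Xg\le\Big(\max_{w\in\mathcal T(X)}g(w)\Big)^2 .$$

*Proof.* Let $G$ be this maximum, and write $g=\sum_{i=0}^m y_ia_i$ with $y_i\ge0$. Since $X$ is symmetric, $\sum_iy_ip_i=g^\top Xa_0=g(w_0)$. Therefore
$$g^\top Xg=\sum_i y_i\,g^\top Xa_i=\sum_{i:\,p_i>0}y_ip_i\,g(w_i)\le G\sum_iy_ip_i=G\,g(w_0)\le G^2.\qquad∎$$

### 4.2 Computing the Test Rewards

Write $\bar X$ for the top-left $(k+1)\times(k+1)$ block of $X$, which corresponds to $(1,w)$.

> **Algorithm 1: Test Rewards**
>
> 1. By linear programming, find $k+1$ vertices of $U$ with affinely independent reward parts. Let $X$ be the average of their matrices $(1,u)(1,u)^\top$.
> 2. Solve the linear program $\Lambda=\max_{Y\in\mathcal X}\operatorname{tr}(\bar X^{-1}\bar Y)$. Let $Y$ be an optimal vertex.
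> 3. If $\Lambda\le2(k+1)$, output $\mathcal T(X)$.
> 4. Otherwise, let $\theta$ be the power of two with $\frac1{32(k+1)}<\theta\Lambda\le\frac1{16(k+1)}$. Set $X:=(1-\theta)X+\theta Y$ and return to Step 2.

**Lemma 4.** *Algorithm 1 runs in polynomial time. For every affine $g$ that is nonnegative on $P_R$, its output $\mathcal T$ satisfies*
$$\max_{w\in P_R}g(w)\le\sqrt{2k+2}\,\max_{w\in\mathcal T}g(w).$$

*Proof.* Initially $X\in\mathcal X$ and $\bar X\succ0$. Consider any iteration in which these hold. The matrices $(1,u)(1,u)^\top$ are feasible in Step 2, so $(1,w)^\top\bar X^{-1}(1,w)\le\Lambda$ for all $w\in P_R$. By Cauchy–Schwarz, every affine function $g$ of $w$ satisfies
$$\max_{w\in P_R}g(w)^2\le\Lambda\, g^\top\bar Xg.\tag{2}$$
At termination, (2) and Lemma 3 give the stated inequality.

Now suppose $\Lambda>2(k+1)$. Lemma 2 and (2) give $|g^\top\bar Yg|\le\Lambda\,g^\top\bar Xg$ for all $g$. So the eigenvalues $\lambda_0,\dots,\lambda_k$ of $\bar X^{-1/2}\bar Y\bar X^{-1/2}$ lie in $[-\Lambda,\Lambda]$, and their sum is $\Lambda$. Since $|\theta(\lambda_j-1)|\le2\theta\Lambda\le1/8$, the updated block is positive definite. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the increase in $\ln\det\bar X$ is
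$$\sum_j\ln\big(1+\theta(\lambda_j-1)\big)\ge\theta(\Lambda-k-1)-4(k+1)\theta^2\Lambda^2\ge\frac{\theta\Lambda}4>\frac1{128(k+1)}.$$

The initial determinant is at least $2^{-\mathrm{poly}}$, and all entries of matrices in $\mathcal X$ have magnitude at most $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input length. So there are polynomially many iterations. The same bounds give $\Lambda\le2^{\mathrm{poly}}$ throughout, so each $\theta$ has polynomial bit complexity. So does each vertex $Y$. Every iterate is a combination of the initial matrix and these vertices, with coefficients that are products of numbers $\theta$ and $1-\theta$. It therefore has polynomial bit complexity too. ∎

*Proof of Theorem 1.* Let $\mu^*$ be the feature vector of a minimax-regret policy. For any policy $\pi$ with $\mu=\Psi(\pi)$, define
$$g(w)=\mathrm{OPT}+w\cdot(\mu^*-\mu).$$
For $w\in P_R$ we have $h(w)-\mathrm{OPT}\le w\cdot\mu^*\le h(w)$. Hence
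$$0\le h(w)-w\cdot\mu\le g(w)\le\mathrm{OPT}+h(w)-w\cdot\mu .$$
Lemma 4 applies to $g$ and gives
$$\mathrm{Reg}(\pi)\le\max_{P_R}g\le\sqrt{2k+2}\,\max_{\mathcal T}g\le\sqrt{2k+2}\,\big(\mathrm{OPT}+\mathrm{Reg}_{\mathcal T}(\pi)\big).$$

For the second part, compute $h(w)$ for each $w\in\mathcal T$ with $\mathrm{ALG}$. Then use the ellipsoid method to solve
$$\min z\quad\text{subject to}\quad z\ge h(w)-w\cdot\mu\ \ \forall w\in\mathcal T,\qquad\mu\in P_F,$$
and convert the optimal $\mu$ into a policy $\pi$. Since $\mathcal T\subseteq P_R$, we have $\mathrm{Reg}_{\mathcal T}(\pi)\le\mathrm{OPT}$. The first part completes the proof. ∎

The proof uses only linear optimization over $P_F$. Theorem 1 therefore also holds for constrained MDPs, and for minimax-regret linear programming over any rational polytope with a linear optimization oracle.

## 5 Lower Bounds

### 5.1 Explicitly Given MDPs

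The randomized Exponential Time Hypothesis (ETH) states that, for some $\eta>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{\eta n})$. Calabro, Impagliazzo, Kabanets and Paturi [24] proved that it implies the same statement for 3-CNF formulas promised to have at most one satisfying assignment.

**Theorem 2.** *Assume the randomized ETH. For every $\delta\in(0,1/2)$, no randomized polynomial-time algorithm has ratio $k^{1/2-\delta}$. This holds even when $P_R$ is specified by one expert, and the training and deployment MDPs are both given explicitly.*

We split an assignment into shares, each small enough to store in a state. The features record random fingerprints of the shares that the agent submits. The training MDP ensures that consistent rewards pay very little when most shares are false. The deployment MDP ensures that one false share forces most later shares to be false. Submitting the shares of the satisfying assignment is then nearly optimal for all consistent rewards at once, and any policy with small regret reveals that assignment.

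**Shares and fingerprints.** Fix an integer $\Delta\ge2$ and let $t=\lceil(\Delta+1)/(2\delta)\rceil$. Both are constants. Let $\psi$ be a 3-CNF formula on $n$ variables, with $n$ large. Choose a prime $q$ with $n^{5\cdot2^t}\le q\le2n^{5\cdot2^t}$, and put
$$Q=q^t,\qquad k=Q^2,\qquad\epsilon=2^t(n/q)^{t-\Delta+1}.$$
Let $\mathbb F$ be the field with $2^b$ elements, where $b=O(\log n)$ is the least integer with $2^b\ge t(t+1)Q^2$.

Let $L=\lceil n/(b\Delta)\rceil$. Add dummy variables, fixed by unit clauses, so that there are exactly $b\Delta L$ variables. Assignments are now matrices $Z\in\mathbb F^{\Delta\times L}$. After removing duplicates, the number of clauses is $\nu\le n^4$. Since $(2n)^t\le n^{2^t}$, the choice of $q$ gives
$$\epsilon\,\nu^{2^t}\le q^{\Delta-t}.\tag{3}$$

Choose Vandermonde vectors $c_1,\dots,c_t\in\mathbb F^\Delta$, any $\Delta$ of which are linearly independent. The $\ell$-th *share* of $Z$ is $c_\ell^\top Z\in\mathbb F^L$. Given any $\sigma_1,\dots,\sigma_t\in\mathbb F^L$ and a set $I\subseteq[t]$ of size $\Delta$, there is a unique matrix $Z_I$ with $c_\ell^\top Z_I=\sigma_\ell$ for all $\ell\in I$. Column $j$ of $Z_I$ depends only on the $j$-th entries of these vectors.

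Read $\sigma\in\mathbb F^L$ as a string of $bL\le n$ bits, and use them as the coefficients of a polynomial over $\mathbb F_q$. Its value at $r\in\mathbb F_q$ is the *fingerprint* $H_r(\sigma)$. Two distinct vectors have the same fingerprint for at most $n$ values of $r$.

A *round* consists of $t$ steps. In step $\ell$ the agent submits some $\sigma_\ell\in\mathbb F^L$, and only then does nature draw a uniform $r_\ell\in\mathbb F_q$. The *record* of the round is $(r_\ell,H_{r_\ell}(\sigma_\ell))_{\ell\le t}$. There are $k$ possible records, and we use one feature for each. Let $\mathbf e_j$ be the unit vector of record $j$.

**The training MDP.** The agent has three options.

- Stop and collect $0$. The expert does this, with tolerance $\epsilon$.
- Choose a record $j$ and collect $-\mathbf e_j$.
- Play an audited round. Nature first draws an independent uniform clause $C_I$ for each $\Delta$-subset $I\subseteq[t]$. The agent then plays one round. If $Z_I$ *violates* $C_I$ for every $I$, the agent collects the unit vector of the record. Otherwise it collects $0$.

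Of each past share, the state keeps only the fingerprint and the entries in the at most $3\cdot2^t$ columns that contain variables of the chosen clauses. This suffices to perform the audit.

**The deployment MDP.** The agent plays $Q$ rounds and collects $\mathbf e_j/Q$ for each completed round with record $j$. The state carries a pair $(x,\beta)\in\mathbb F^L\times\mathbb F^\Delta$, initially zero, which represents the claim "$Zx=\beta$". Step $\ell$ of each round proceeds as follows.

1. The agent submits $\sigma\in\mathbb F^L$ with $\sigma\cdot x=c_\ell\cdot\beta$.
2. Nature draws $r_\ell$ and an independent uniform $x'\in\mathbb F^L$.
3. The agent submits $\beta'\in\mathbb F^\Delta$ with $\sigma\cdot x'=c_\ell\cdot\beta'$.
4. Nature draws a uniform $\lambda\in\mathbb F$. The pair becomes $(x+\lambda x',\beta+\lambda\beta')$, and $\sigma,x',\beta'$ are forgotten.

If the agent violates either equation, the episode ends.

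A state of either MDP holds at most three vectors in $\mathbb F^L$ and $O(\log n)$ further bits. Both MDPs can therefore be written down in time $2^{O(n/\Delta)}\mathrm{poly}(n)$, where the constant in $O(n/\Delta)$ is absolute.

For the next three lemmas, suppose $\psi$ has exactly one satisfying assignment $Z^*$. A share submitted in step $\ell$ is *true* if it equals $c_\ell^\top Z^*$. A completed round is *honest* if all its shares are true, *far* if fewer than $\Delta$ are true, and *mixed* otherwise. Let $w^*\in\{0,1\}^k$ indicate the $Q$ records that honest rounds can produce.

The *honest policy* always submits true shares and $\beta'=Z^*x'$. It maintains $\beta=Z^*x$, so it completes every round. Its expected collected vector $y^*$ is the uniform distribution on those $Q$ records. In particular, $w^*\cdot y^*=1$.

**Lemma 5.** *Under any policy in either MDP, the probability that a given round is far and has a record $j$ with $w^*_j=1$ is at most $\epsilon$. Consequently, $w^*\in P_R$.*

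*Proof.* In such a round, at least $t-\Delta+1$ steps have a false share with the true fingerprint. Given the past, each step has this property with probability at most $n/q$. A union bound over the sets of $t-\Delta+1$ steps proves the first claim.

If an audited round has $\Delta$ true shares, then some $Z_I$ equals $Z^*$ and violates no clause. So only far rounds collect anything, and the third training option has value at most $\epsilon$ under $w^*$. The other options have value at most $0$. ∎

**Lemma 6.** *Under any deployment policy, the expected number of mixed rounds is at most $2$.*

*Proof.* Put $e=\beta-Z^*x$ and $e'=\beta'-Z^*x'$. A step replaces $e$ by $e+\lambda e'$. Call step $\ell$ of a round *unlucky* if either of the following occurs:

- its share $\sigma$ is false, but $\sigma\cdot x'=c_\ell^\top Z^*x'$;
- some $i\in[t]$ has $c_i\cdot e'\ne0$ and $c_i\cdot(e+\lambda e')=0$.

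The vector $x'$ is drawn after $\sigma$, and $\lambda$ is drawn after $\beta'$. So a step is unlucky with probability at most $(t+1)/|\mathbb F|$. With probability at least $1-1/Q$, none of the at most $tQ$ steps is unlucky.

Suppose none is. Then the set $B=\{i:c_i\cdot e\ne0\}$ never shrinks. If step $\ell$ is completed with a false share, then $c_\ell\cdot e'=\sigma\cdot x'-c_\ell^\top Z^*x'\ne0$. So $e\ne0$ after this step. Any $\Delta$ of the vectors $c_i$ are independent, and hence $|B|\ge t-\Delta+1$ from then on.

In any later step with index $i\in B$, the share must satisfy $\sigma\cdot x=c_i\cdot\beta\ne c_i^\top Z^*x$, so it is false. Thus every later completed round is far, and at most one round is mixed. The expected number of mixed rounds is therefore at most $1+Q\cdot(1/Q)$. ∎

**Lemma 7.** *The honest policy has regret at most $7q^{\Delta-t}$.*

*Proof.* Fix $w\in P_R$ and a deployment policy $\pi$ with expected collected vector $y$. The second training option forces $w_j\ge-\epsilon$ for all $j$. So $w^+=w+\epsilon\mathbf 1$ has entries in $[0,2]$. Since $y\ge0$, we have $w\cdot y\le w^+\cdot y$. We split $w^+\cdot y$ by the type of round.

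*Honest rounds.* A round is completed with any given sequence $(r_1,\dots,r_t)$ with probability at most $1/Q$. If it is honest, this sequence determines its record. Honest rounds therefore contribute at most $w^+\cdot y^*=w\cdot y^*+\epsilon$.

*Mixed rounds.* By Lemma 6, these contribute at most $4/Q$.

*Far rounds.* Fix a round $i$. Let $F_i$ be the $w^+$-weight of its record if it is far, and $0$ otherwise. Consider the following training policy. It chooses the audited round and ignores the clauses. It privately simulates $\pi$, and submits the shares of simulated round $i$, using the real draws $r_\ell$ for that round. If the simulation ends early, it submits arbitrary shares.

If the simulated round is far, every $Z_I$ differs from $Z^*$ and so violates some clause. The drawn clauses are independent of the shares and of the record. Given a far round, the record is therefore collected with probability at least $\nu^{-2^t}$. So this training policy has $w^+$-value at least $\nu^{-2^t}\mathbb E[F_i]$.

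Its $w$-value is at most $\epsilon$ because $w\in P_R$, so its $w^+$-value is at most $2\epsilon$. Hence $\mathbb E[F_i]\le2\epsilon\nu^{2^t}$. Averaging over $i$ gives the same bound for the contribution of far rounds.

Adding the three contributions and using (3),
$$w\cdot(y-y^*)\le\epsilon+4/Q+2\epsilon\nu^{2^t}\le7q^{\Delta-t}.\qquad∎$$

*Proof of Theorem 2.* Suppose an algorithm with ratio $k^{1/2-\delta}$ exists. Given $\psi$ with at most one satisfying assignment, run the algorithm on the instance above and execute the returned policy for one episode. For every completed round and every $\Delta$-subset $I$, test whether $Z_I$ satisfies $\psi$. Accept if one does. An unsatisfiable formula is never accepted.

Suppose $\psi$ is satisfiable and the algorithm succeeds. By Lemma 7, its policy has regret at most
$$k^{1/2-\delta}\cdot7q^{\Delta-t}=7q^{\Delta-2\delta t}\le7/q .$$
Since $w^*\in P_R$ and $w^*\cdot y^*=1$, its value under $w^*$ is at least $1-7/q$. Far rounds contribute at most $\epsilon$ by Lemma 5, and an episode earns at most $1$. So with probability at least $1-7/q-\epsilon>0.9$, some completed round is not far. That round has $\Delta$ true shares, and we find $Z^*$.

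A constant number of repetitions gives a bounded-error algorithm with running time $2^{Cn/\Delta}\mathrm{poly}(n)$, where $C$ does not depend on $\Delta$. As $\Delta$ is arbitrary, this contradicts the randomized ETH by [24]. ∎

### 5.2 Oracle Access

The maxmin algorithm of [1] uses only $\mathrm{ALG}$ and a separation oracle $SO_R$ for $P_R$. For regret, these two oracles cannot improve much on the centroid's ratio of $k+1$.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for every perfect square $k$ and every $N\ge2$. Suppose a randomized algorithm accesses the instance only through at most $N$ calls to $\mathrm{ALG}$ and $SO_R$. Then, on some instance with one expert and deterministic MDPs of size $\mathrm{poly}(k)$, its regret is at least $c\,(k/\log N)\cdot\mathrm{OPT}$ with probability at least $3/4$.*

The proof is in Section A of the supplementary material.

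## 6 Discussion

Under the randomized ETH, the best polynomial-time ratio for minimax regret with expert guidance has exponent exactly $1/2$ in the number of features. It is attained by a list of test rewards that can be computed once and reused in every environment. A model of the experts' environments lowers the achievable ratio from nearly $k$ to $O(\sqrt k)$, while a model of the deployment environment does not lower the exponent further.

The guarantee is relative to $\mathrm{OPT}$. The algorithm does not estimate $\mathrm{OPT}$, so it does not certify that the demonstrations suffice for a given task. Also, the hard instances of Theorem 2 have many more states than features. It remains open whether a better ratio is possible with one feature per state, and whether Theorem 2 follows from $\mathrm{NP}\ne\mathrm{RP}$.

# Supplementary Material

## A Missing Proof from Section 5

*Proof of Theorem 3.* All norms are Euclidean. Let $\rho=\lfloor\sqrt{k/(6\ln(30N))}\rfloor$. We may assume $\rho\ge4$, since otherwise the claim is trivial for small $c$.

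Take vectors $b_1,\dots,b_J\in\{\pm1\}^k$, with $2k\le J\le\mathrm{poly}(k)$, such that the coordinates of a uniformly chosen $b_j$ are unbiased and four-wise independent [25]. For $s\in[-1,1]^J$ put $z(s)=\frac1J\sum_js_jb_j$, and let $\mathcal Z$ be the set of these points. Its support function is $\mathbb E_j|b_j\cdot w|$. The variable $b_j\cdot w$ has second moment $\|w\|^2$ and fourth moment at most $3\|w\|^4$. By Hölder's inequality,
$$\|w\|/\sqrt3\le\max_{z\in\mathcal Z}w\cdot z\le\|w\|.$$
So $\mathcal Z$ contains the ball of radius $1/\sqrt3$ and lies in the unit ball.

**The instance.** Draw $v$ uniformly from $\{\pm1/\sqrt k\}^k$.

In the deployment MDP the agent has two options. It can choose signs $s_1,\dots,s_J$ in turn, collecting $s_jb_j/J$ at step $j$. Alternatively, it can enter $k$ signs into a lock, collecting $\rho v$ if they are the signs of $v$ and $0$ otherwise. A lock state stores only the position and whether a mistake has been made.

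In the training MDP the agent can collect $0$, as the expert does with tolerance $1$. It can also collect $-\rho v$, or collect $z(s)$ for any $s\in\{\pm1\}^J$ with $v\cdot z(s)\le1/\rho$. To implement the last option, the state stores the partial sum of the integers $s_j\sqrt k\,(b_j\cdot v)$, and only signs that admit a valid completion are offered. Both MDPs have polynomial size, and $\rho v\in P_R$.

**Opening the lock has regret at most 4.** Let $w=\alpha v+u\in P_R$ with $u\perp v$. The option $-\rho v$ gives $\alpha\ge-1/\rho$.

Maximize $w\cdot z(s)$ over $s\in[-1,1]^J$ subject to $v\cdot z(s)=0$. The optimum is at least $\|u\|/\sqrt3$, and some optimal $s$ has at most one coordinate outside $\{\pm1\}$. Round that coordinate so that $w\cdot z(s)$ does not decrease. This changes $v\cdot z(s)$ by at most $2\sqrt k/J\le1/\rho$, so the result is available in the training MDP. Hence $\|u\|\le\sqrt3$.

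The regret of opening the lock under $w$ is therefore at most
$$\max\{0,\ \sqrt3+|\alpha|-\rho\alpha\}\le4 .$$

**The oracles hide $v$.** For a query $w$, let $z_w=z(s)$ with $s_j=\operatorname{sign}(b_j\cdot w)$, breaking ties in a fixed way. The policy collecting $z_w$ does not depend on $v$. It is available and optimal in both MDPs unless
$$\rho\,|v\cdot w|>\|w\|/\sqrt3\qquad\text{or}\qquad v\cdot z_w>1/\rho.$$
For fixed $w$, Hoeffding's inequality bounds the probability of this exception by $3e^{-k/(6\rho^2)}\le1/(10N)$.

Let the solvers return this policy whenever it is available and optimal. Let $SO_R$ first check that $w\in[-1,1]^k$, and then compare the training solver's answer with the expert, as in [1, Algorithm 1]. The scaling constants of Section 2 and the bounds on bit complexity can be chosen independently of $v$.

Fix the algorithm's random bits and run it with the answers derived from $z_w$. Its queries and its output $\pi_0$ do not depend on $v$. With probability at least $9/10$ over $v$, no query is exceptional, and the real run is identical.

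The successful path through the lock visits the same states for every $v$. So the probabilities that $\pi_0$ opens the lock sum to at most $1$ over the $2^k$ choices of $v$. Except with probability $2^{1-k}$ over $v$, it opens the lock with probability at most $1/2$. Its regret under $\rho v$ is then at least
$$\rho^2/2-\rho\ge\rho^2/4\ge(\rho^2/16)\,\mathrm{OPT}.$$
Averaging over $v$ and the random bits yields a fixed instance on which this happens with probability at least $3/4$. Finally, $\rho^2=\Omega(k/\log N)$. ∎

## B Minimax-Regret Learning using an Approximate MDP Solver

Because there are only polynomially many test rewards, multiplicative weights can replace the ellipsoid method in the deployment MDP.

**Theorem 4.** *Suppose the deployment solver returns a policy within additive error $\eta\in(0,1]$ of optimal, together with its feature vector. Then $O\big(m+k^2\log(m+1)/((1-\gamma)^2\eta^2)\big)$ calls suffice to find a policy with*
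$$\mathrm{Reg}(\pi)\le\sqrt{2k+2}\,(2\,\mathrm{OPT}+3\eta).$$

*Proof.* One call for each $w\in\mathcal T$ gives an estimate $\hat h(w)\in[h(w)-\eta,h(w)]$. Run multiplicative weights over $\mathcal T$. In iteration $i$, with current distribution $p_i$, call the solver on $\mathbb E_{w\sim p_i}[w]$ to obtain $\mu_i$. Give each $w\in\mathcal T$ the gain $\hat h(w)-w\cdot\mu_i$, which has magnitude at most $2k/(1-\gamma)$.

After $T=O(k^2\log(m+1)/((1-\gamma)^2\eta^2))$ iterations, the average gain is within $\eta$ of that of the best fixed $w$ [26]. So the average $\bar\mu$ of the vectors $\mu_i$ satisfies
$$\begin{aligned}\max_{w\in\mathcal T}\big[\hat h(w)-w\cdot\bar\mu\big]&\le\frac1T\sum_i\mathbb E_{w\sim p_i}\big[\hat h(w)-w\cdot\mu_i\big]+\eta\\&\le\frac1T\sum_i\mathbb E_{w\sim p_i}\big[h(w)-w\cdot\mu^*\big]+2\eta\ \le\ \mathrm{OPT}+2\eta,\end{aligned}$$
where $\mu^*$ is the feature vector of a minimax-regret policy. The uniform mixture $\pi$ of the returned policies thus has $\mathrm{Reg}_{\mathcal T}(\pi)\le\mathrm{OPT}+3\eta$. The first part of Theorem 1 gives the result. ∎
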